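# Optimal Sample Complexity of Smooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stochastic program in $\mathbb R^d$ whose expected cost lies between two quadratics with coefficients $c$ and $(1+\eta)c$, and whose gradient noise is bounded by $G$. No convexity is assumed. Armbruster (2007) showed that under such bounds $O(\epsilon^{-1}\log\delta^{-1})$ samples give an $\epsilon$-optimal solution with probability $1-\delta$, and questioned whether the dimension belongs in the constant. We determine its role. For $\eta\le1$ and small $\epsilon$, the necessary and sufficient number of samples is of order $G^2(\eta^4d+\log\delta^{-1})/(c\epsilon)$. Solving the sample average problem requires order $G^2(d+\log\delta^{-1})/(c\epsilon)$ samples, however small $\eta$ is. So the dimension can be removed exactly when $\eta=O(d^{-1/4})$, and removing it takes a different method. We construct one from mirror descent over probability measures.

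## 1 Introduction

We study the stochastic program
$$\min_{x\in K}f(x),\qquad f(x):=\mathbb E\,F(x,\omega),\tag{1}$$
where $K\subseteq\mathbb R^d$ is closed and convex with nonempty interior, and $F(\cdot,\omega)$ and $f$ are continuously differentiable. Write $x^*$ for the minimizer and $z^*:=f(x^*)$. Given i.i.d. samples $\omega^1,\dots,\omega^n$, the usual approach is to solve the *sample average problem*
$$\min_{x\in K}f_n(x),\qquad f_n(x):=\frac1n\sum_{i=1}^nF(x,\omega^i).\tag{2}$$
Call $x$ *$\epsilon$-optimal* if $f(x)-z^*<\epsilon$. Let $N(\epsilon,\delta)$ be the least $n$ for which, with probability at least $1-\delta$, every minimizer of (2) is $\epsilon$-optimal.

A prime denotes differentiation in $x$, and $\|\cdot\|$ is the Euclidean or operator norm. Our assumptions concern $f$ and the noise $\xi:=F-f$.

* **(A1)** $\|\xi'(x,\omega)\|\le G$ for all $x,\omega$.
* **(A2)** $\xi'(\cdot,\omega)$ is $L$-Lipschitz for all $\omega$. We allow $L=\infty$, which imposes nothing.
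* **(A3)** $c\|x-x^*\|^2\le f(x)-z^*\le(1+\eta)c\|x-x^*\|^2$ for all $x\in K$.

Condition (A3) is the hypothesis on $f$ in corollary 9 of Armbruster (2007), with $c_2=(1+\eta)c$. For every $\eta>0$ it permits local minima other than $x^*$.

Let $\mathcal P$ be the class of programs on $K=\mathbb R^d$ satisfying (A1)–(A3), and let $N_{\rm SA}$ be the supremum of $N(\epsilon,\delta)$ over $\mathcal P$. A *rule* knows the constants above and maps the sampled functions $F(\cdot,\omega^1),\dots,F(\cdot,\omega^n)$ measurably to a point. Let $N_{\rm opt}$ be the least $n$ for which some rule finds an $\epsilon$-optimal point with probability at least $1-\delta$ on every program in $\mathcal P$.

Throughout, $0<\epsilon\le G^2/c$, $0<\delta\le1/8$, and
$$\Gamma:=\frac{G}{\sqrt{c\epsilon}},\qquad\Lambda:=\min\{\Gamma,L/c\},\qquad u:=\log\delta^{-1},\qquad\bar\eta:=\min\{\eta,1\}.\tag{3}$$
The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to such constants.

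**Motivating Example** Take $F(x,\omega)=c\|x\|^2-\tfrac G2\omega\,e\cdot x$, where $e$ is a unit vector and $\omega\in\{-1,1\}$ has mean $4/\Gamma$ or $-4/\Gamma$. The minimizer is $\pm\sqrt{\epsilon/c}\,e$, so solving the program requires learning one sign. This accounts for the part of the complexity that does not involve $d$.

**Lemma 1.** *If $\Gamma\ge8$, then $N_{\rm opt}$ and $N_{\rm SA}$ are at least $\Gamma^2u/144$.*

*Proof.* Both programs are in $\mathcal P$, and their $\epsilon$-optimal sets are disjoint. With $\mu:=4/\Gamma\le1/2$, the Kullback–Leibler divergence between the two laws of $\omega$ is $\mu\log\frac{1+\mu}{1-\mu}\le48/\Gamma^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, chapter 2), any rule fails on one of the programs with probability at least $\frac14e^{-48n/\Gamma^2}$. Now use $\log\frac1{4\delta}\ge u/3$. By symmetry, (2) has the same failure probability on both programs, which gives the claim for $N_{\rm SA}$. □

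Here is the intuition for the remaining part. When $\eta>0$, the linear term $e\cdot x$ can be flattened in a slab of relative width about $\eta$. Roughly $\exp(\eta^2d)$ flattened terms can then be superimposed, each carrying independent noise of size $\eta G$. Finding the one with nonzero mean should take $\eta^2d\cdot(\eta\Gamma)^2$ samples. We prove this, and we prove that no program in $\mathcal P$ is harder when $\epsilon$ is small.

**Paper Overview** Section 2 gives the order of $N_{\rm opt}$ and $N_{\rm SA}$ for small $\epsilon$. Section 3 reviews earlier bounds and states the upper and lower bounds behind that result. Section 4 constructs the hard programs, and section 5 lists what remains open. The two upper bounds are proved in the appendix.

## 2 Asymptotics

For one fixed, sufficiently regular program, Armbruster (2007) derives from the central limit theorem that $\epsilon N(\epsilon,\delta)$ tends to a quantile of a Gaussian quadratic form. The dimension does not appear explicitly in that limit, and on this ground he suggests that it is unnecessary in the finite-sample bounds. The limit is not uniform over programs, however. The uniform behavior is our main result.

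**Theorem 2.** *Suppose $L\ge c\Gamma$ (for instance $L=\infty$) and $\epsilon\le\frac{G^2}{Cc}\max\{\bar\eta^4,1/d\}$. Then*
$$N_{\rm opt}\asymp\frac{G^2}{c\epsilon}\left(\bar\eta^4d+\log\delta^{-1}\right),\qquad N_{\rm SA}\asymp\frac{G^2}{c\epsilon}\left(d+\log\delta^{-1}\right).\tag{4}$$
*The lower bounds are attained by infinitely differentiable $F(\cdot,\omega)$.*

*Proof.* We use the theorems of the next section. Here $\Lambda=\Gamma\ge\sqrt C\min\{\bar\eta^{-2},\sqrt d\}$. The claim for $N_{\rm SA}$ follows from lemma 1 and theorems 3 and 5(b).

Theorem 3 also bounds $N_{\rm opt}$ when $\eta>1$. For $\eta\le1$, theorem 4 gives
$$N_{\rm opt}\le C(\Gamma^2u+\eta^4d\Gamma^2+\eta^2d\Gamma).$$
If $\Gamma\ge\eta^{-2}$, the third term is at most the second. Otherwise $\sqrt d\le\Gamma<\eta^{-2}$, and the third term is at most $\Gamma^2$.

If $\bar\eta^4d\le1$, the lower bound on $N_{\rm opt}$ is lemma 1. Otherwise $\Gamma\ge\sqrt C\,\bar\eta^{-2}$, and we combine lemma 1 with theorem 5(a). □

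Thus (2) is optimal up to a constant when $\eta$ is bounded away from zero. For fixed $\delta$ it loses a factor of order $\min\{\bar\eta^{-4},d\}$ in general.

## 3 Bounds

Let $\widehat C_0:=\sup_{x,i,\omega}|\partial_iF(x,\omega)|$. For bounded $K$, corollaries 8 and 9 of Armbruster (2007) give
$$N(\epsilon,\delta)\le C\,\frac{c_2}{c}\,\frac{\widehat C_0^2\,d}{c\epsilon}\,\mathcal H,\tag{5}$$
where $\mathcal H$ depends on $\delta$, $d$, $\widehat C_0$, the size of $K$ and $\mathbb E\sup_x\|F''\|^2$, and $\mathcal H\sim\log\delta^{-1}$ as $\delta\to0$.

Later work removes $d$ under additional structure. When the sampled functions are strongly convex, dimension-free bounds are given by Klochkov and Zhivotovskiy (2021), Liu and Tong (2024), and Nguyen-Cung and Nguyen (2026). For strongly convex $f$ and convex $f_n$, Zhang et al. (2017) obtain a dimension-free rate once $n$ exceeds roughly $d$ times the squared condition number. Xu and Zeevi (2020) obtain a similar threshold under a Polyak–Łojasiewicz condition. None of these conditions follows from (A3).

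Under quadratic growth alone, localization gives an excess cost of order $d/n$; see van der Vaart and Wellner (1996) and, for a recent general treatment, Zekhnini et al. (2026). This is the best earlier rate we know for $\mathcal P$ with $L=\infty$. Without a growth condition, Cheng et al. (2026) show that nonconvex Lipschitz programs on a ball have complexity of order $(d+u)/\epsilon^2$, and that no rule improves on (2).

We begin with a bound for (2). Its proof is the standard localization argument, with the linear part of the noise treated separately.

**Theorem 3.** *Assume (A1) and the lower bound in (A3). In place of (A2), it suffices that $\xi'(\cdot,\omega)$ is $L(\omega)$-Lipschitz with $\mathbb E L(\omega)^2\le L^2$. Let $V:=\operatorname{Var}F'(x^*,\omega)$. With probability at least $1-\delta$, every minimizer of (2) is $\epsilon$-optimal whenever*
$$n\ge C\left[\frac{\operatorname{tr}V+\|V\|u}{c\epsilon}+\Gamma u+\Lambda^2\Big(d+u+\log\log\frac{3\Gamma}{\Lambda}\Big)\right].\tag{6}$$
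*In particular, this holds whenever $n\ge C(\Gamma^2u+\Lambda^2d)$.*

The next theorem is the main step. It allows the quadratic in (A3) to be replaced by an unknown smooth, strongly convex function. Condition (A3) is the case $\kappa=1$.

**Theorem 4.** *Assume (A1) and (A2), and let $K$ contain the ball of radius $R\in(0,\infty]$ about $x^*$. Suppose that $\eta\le1$ and*
$$h\le f-z^*\le(1+\eta)h\quad\text{on }K,$$
*where $h\in C^2(\mathbb R^d)$ has minimum $h(x^*)=0$ and $2cI\preceq h''\preceq2\kappa cI$. There is a rule, depending only on $K$ and the constants, that finds an $\epsilon$-optimal point with probability at least $1-\delta$ from at most*
$$N_0+C_\kappa\left[\Gamma^2u+\left(\eta^4\Lambda^2+\eta^2\Lambda\right)d\,\Big(1+\log\frac{\Gamma}{\Lambda}\Big)\right]\tag{7}$$
*samples, where $C_\kappa$ depends only on $\kappa$. Here $N_0=1$ if $R\ge2G/c$, and $N_0=C(d+u)G^2/(cR)^2$ otherwise.*

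The rule makes descent steps on $h$ using function values only. To find a descent direction, it maintains a probability measure close to a Gaussian and improves that measure by mirror descent. Staying close to the Gaussian reduces the relevant entropy from $d$ to $\eta^2d$. A coupling with the Gaussian, chosen anew before each sample, reduces the variance by another factor $\eta^2$.

**Theorem 5.** *(a) If $\Lambda\ge C/\bar\eta$, then $N_{\rm opt}\ge\bar\eta^4\Lambda^2d/C$.*

*(b) If $\Lambda\ge C$, then $N(\epsilon,\delta)\ge\Lambda^2d/C$ for a program in $\mathcal P$ with $f(x)-z^*=c\|x-x^*\|^2$.*

These results also give the sharp form of (5).

**Corollary 6.** *Fix $d$, $c$ and a bound $\widehat C_0$ on the partial derivatives of $F$, and let $\epsilon\le d\widehat C_0^2/(Cc)$. Over the programs covered by corollary 8 or 9 of Armbruster (2007),*
$$\sup N(\epsilon,\delta)\asymp\frac{\widehat C_0^2\,d\,(d+\log\delta^{-1})}{c\epsilon}.$$
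*The lower bound holds already for $c_2=c$.*

*Proof.* The hypothesis $f'(x)\cdot(x-x^*)\ge2c\|x-x^*\|^2$ of his corollary 8 gives the lower bound in (A3) by integration along segments. Apply theorem 3 with $G=2\sqrt d\,\widehat C_0$. The lower bound is verified at the end of section 4. □

For finite $L$, the dimension contributes an additive term that stays bounded as $\epsilon\to0$. The same factor $\eta^4$ governs that term.

**Corollary 7.** *If $\Lambda\ge C$, then $N_{\rm SA}\asymp\Gamma^2u+\Lambda^2d$. If $\eta\le1$ and $\Lambda\ge C\eta^{-2}$, then*
$$C^{-1}\left(\Gamma^2u+\eta^4\Lambda^2d\right)\le N_{\rm opt}\le C\left(\Gamma^2u+\eta^4\Lambda^2d\log(2+\eta^4d)\right).$$

*Proof.* Combine lemma 1 with theorems 3–5. In (7), use $x\log y\le x\log(2+x)+y$ with $x=\eta^4d$ and $y=\Gamma^2/\Lambda^2$. □

## 4 Hidden Direction Example

The construction combines two known ideas. Feldman (2016) attaches independent noise to exponentially many nearly orthogonal directions. Singer and Vondrák (2015) and Risteski and Li (2016) hide a direction by perturbing a convex function, in order to bound the number of function evaluations needed to minimize it. Here a rule sees every sampled function in full, so the direction must be hidden by noise that satisfies (A1) and (A2).

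**Lemma 8.** *Let $0<\theta\le1/20$, $\theta^2d\ge200$ and $m:=\lfloor\exp(\theta^2d/32)\rfloor$. There are $w_1,\dots,w_m\in\{\pm d^{-1/2}\}^d$ with $|w_i\cdot w_j|\le\theta$ for $i\ne j$ and with the following property. For every $\|y\|\le1$, the set $I:=\{j:|w_j\cdot y|\ge\theta\}$ has at most $100/\theta^2$ elements, and the matrix $W_I$ with columns $(w_j)_{j\in I}$ has norm at most $10$.*

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, the pairwise condition fails with probability at most $m^2e^{-\theta^2d/2}<1/2$.

Let $k:=\lfloor100/\theta^2\rfloor+1\le200/\theta^2\le d$. For a fixed index set $J$ and unit vectors $p,q$, we have $\Pr[p\cdot W_Jq>5]\le e^{-12.5d}$. The norm $\|W_J\|$ is at most twice the maximum of $p\cdot W_Jq$ over $1/4$-nets of the two spheres, which have at most $9^d$ and $9^{|J|}$ points. Hence the probability that $\|W_J\|>10$ for some $|J|\le k$ is at most $m^k9^{2d}e^{-12.5d}\le e^{-d}<1/2$.

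Fix vectors for which neither failure occurs. If $I$ contained a set $J$ of size $k$, then $100<k\theta^2\le\|W_J^\top y\|^2\le100$. So $|I|<k$, and both claims follow. □

Note that $m\ge500$ and $\log m\ge\theta^2d/64$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Define
$$\psi(t):=t\chi(t/\theta),\qquad\sigma(x):=\sqrt{1+\|x\|^2},\qquad P_j(x):=\sigma(x)\,\psi\!\left(\frac{w_j\cdot x}{\sigma(x)}\right).$$

**Lemma 9.** *If all $|\alpha_j|\le2$, then $P:=\sum_j\alpha_jP_j$ satisfies $\|P'\|\le C/\theta$ and $\|P''\|\le C/\theta$ on $\mathbb R^d$.*

*Proof.* Write $P(x)=\sigma(x)Q(y)$, where $y:=x/\sigma(x)$ and $Q(y):=\sum_j\alpha_j\psi(w_j\cdot y)$. We have $|\psi'|\le C$ and $|\psi''|\le C/\theta$. Only the indices in the set $I$ of lemma 8 contribute to the derivatives of $Q$. So on the unit ball,
$$\|Q'\|\le C\|W_I\|\sqrt{|I|}\le C/\theta,\qquad\|Q''\|\le C\|W_I\|^2/\theta\le C/\theta.$$
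Since $Q(0)=0$, also $|Q|\le C/\theta$. Finally,
$$P'(x)=Q(y)y+Q'(y)-(y\cdot Q'(y))\,y,\tag{8}$$
and $x\mapsto y$ is $1$-Lipschitz. This gives both bounds. □

*Proof of theorem 5.* Take $\theta:=\bar\eta/20$ in (a) and $\theta:=1/20$ in (b). If $\theta^2d<200$, the claim follows from lemma 1 because $\Lambda\le\Gamma$. Otherwise, for $\omega\in\{-1,1\}^m$, set
$$F_0(x,\omega):=\sigma(x)^2-2A\sum_{j=1}^m\omega_jP_j(x),\qquad F(x,\omega):=\tilde c\,r^2F_0(x/r,\omega).$$
Here $r:=20\sqrt{\epsilon/c}$, the constant $\tilde c\in[c,4c/3]$ is chosen below, and $A:=\theta\Lambda/C_1$ for a large universal constant $C_1$. By lemma 9, under any law of $\omega$,
$$\|\xi'\|\le CcrA/\theta\le G,\qquad\|\xi''\|\le CcA/\theta\le L.$$
The hypothesis on $\Lambda$ ensures $A\ge2$. Let $\mathbb P_0$ be the uniform law of $\omega$. Let $\mathbb P_J$ be the product law under which $\omega_J$ has mean $1/A$ and the other signs are uniform.

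(a) Under $\mathbb P_J$ we have $\mathbb EF_0=\sigma^2-2P_J$, while $\|x-w_J\|^2=\sigma^2-2w_J\cdot x$. These agree unless $|w_J\cdot x|<2\theta\sigma$. In that slab they differ by at most $4\theta\sigma^2$, and $\|x-w_J\|^2\ge(1-4\theta)\sigma^2$. Therefore
$$\left|\mathbb EF_0(x,\omega)-\|x-w_J\|^2\right|\le\tfrac{\bar\eta}4\|x-w_J\|^2.$$
With $\tilde c:=c/(1-\bar\eta/4)$, condition (A3) holds with $x^*=rw_J$.

An $\epsilon$-optimal point is within $r/20$ of $rw_J$. The points $rw_j$ are at least $r$ apart, so such a point identifies $J$. Also ${\rm KL}(\mathbb P_J\|\mathbb P_0)\le A^{-2}$. By Fano's inequality, the success probability of any rule, averaged over $J$, is at most $(nA^{-2}+\log2)/\log m$. This is below $1/2$ when $n\le\frac14A^2\log m$, and $A^2\log m\ge\bar\eta^4\Lambda^2d/C$.

(b) Use $\mathbb P_0$ and $\tilde c:=c$, so that $f(x)=cr^2+c\|x\|^2$. On the ball $\|x\|\le\theta r=\sqrt{\epsilon/c}$ the noise vanishes, and $f_n>0$. On the other hand,
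$$f_n(rw_j)=2cr^2(1-A\bar\omega_j),$$
where $\bar\omega_j$ is the sample mean of the $j$th sign. So if some $\bar\omega_j\ge1/A$, no minimizer of (2) is $\epsilon$-optimal.

Split the samples into at most $1+8n/A^2$ blocks, each of length at most $A^2/4$. By the Paley–Zygmund inequality and symmetry, a block of $l$ signs has sum at least $\sqrt l/2\ge l/A$ with probability at least $3/32$. Hence, for $n\le\frac1{40}A^2\log m$,
$$\Pr[\bar\omega_j\ge1/A]\ge(3/32)^{1+8n/A^2}\ge\tfrac3{32}m^{-1/2}\ge2/m.$$
These $m$ events are independent, so one of them occurs with probability at least $1-e^{-2}$. □

To finish corollary 6, take $L=\infty$ and restrict the program in (b) to the cube $\|x\|_\infty\le2r/\sqrt d$. The cube contains every $rw_j$, so the proof is unchanged. Since $\theta=1/20$, the vector $Q'(y)$ is a bounded combination of boundedly many $w_j$. Equation (8) then gives $|\partial_iF|\le CG/\sqrt d$ on the cube. Lemma 1 also holds on this cube, with the same derivative bound, if $e=(1,\dots,1)/\sqrt d$. Translate the cube into the positive orthant and choose $G=\sqrt d\,\widehat C_0/C$.

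## 5 Conclusion

Under two-sided quadratic bounds, the effective dimension of a stochastic program is $\bar\eta^4d$, whereas the sample average problem pays for all $d$ dimensions. Theorem 4 extends the improvement to objectives close to any smooth, strongly convex function.

Three questions remain open. When $L<c\Gamma$, the bounds on $N_{\rm opt}$ in corollary 7 differ by a logarithm. When $\Lambda<C\eta^{-2}$, we have not determined $N_{\rm opt}$ beyond the range of theorem 2. Finally, our rule is not computationally efficient, and we do not know how much computation its sample size requires.

## Appendix: Proofs of Theorems 3 and 4

The main tool is mirror descent (Nemirovski and Yudin, 1983). Adapting a loss estimator to the current distribution of an entropic algorithm is an idea used in bandit convex optimization by Bubeck et al. (2017). Our estimator is instead built from a coupling and Hoeffding's projection.

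Let $\gamma:=\mathcal N(0,I/d)$, let $\Phi$ be the standard normal distribution function, and write $\pi\varphi:=\int\varphi\,d\pi$. We use three published facts; for the first two see Boucheron et al. (2013).

* *Concentration.* If $\varphi$ is $\ell$-Lipschitz, then $\gamma e^{\beta(\varphi-\gamma\varphi)}\le e^{\beta^2\ell^2/(2d)}$ for all real $\beta$.
* *Isoperimetry.* If $\gamma(A)=\Phi(\alpha)$, then the $t$-neighborhood $A^t$ satisfies $\gamma(A^t)\ge\Phi(\alpha+t\sqrt d)$.
* *Coupling* (Strassen, 1965, theorem 11). Let $\mu,\nu$ be probability measures on Polish spaces, and let $E$ be a closed relation between those spaces. If $\mu(A)\le\nu\{y:(x,y)\in E\text{ for some }x\in A\}$ for all open $A$, then some coupling of $\mu$ and $\nu$ is concentrated on $E$.

Fix $s\in[d^{-1/2},1]$ and put $t:=3s$ and $M:=\lceil1/\Phi(-s\sqrt d)\rceil$. Since $\Phi(-y)\ge e^{-2y^2}/\sqrt{2\pi}$ for $y\ge1$, we have $M\le e^{dt^2/2}$.

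Choose a finite set $\mathcal E$ of unit vectors such that $\max_{e\in\mathcal E}a\cdot e\ge\|a\|/2$ for every $a$. The hyperplanes $e\cdot x=s$, $e\in\mathcal E$, cut $\mathbb R^d$ into finitely many open *cells*. Let $\Pi$ be the set of probability measures whose density with respect to $\gamma$ is constant on each cell and at most $M$.

We identify $\pi\in\Pi$ with its vector of cell masses, and write $\langle\pi,q\rangle$ for its pairing with a vector $q$ indexed by cells. Let $\bar x(\pi)$ be the mean of $\pi$, and define
$$D(\nu,\pi):={\rm KL}(\nu\|\pi)+d\,\|\bar x(\nu)-\bar x(\pi)\|^2.$$
This is the Bregman divergence of $\pi\mapsto{\rm KL}(\pi\|\gamma)+d\|\bar x(\pi)\|^2$.

**Lemma 10.** *Let $\pi\in\Pi$.*

*(a) If $\varphi$ is $\ell$-Lipschitz, then $|\pi\varphi-\gamma\varphi|\le t\ell$. In particular, $\|\bar x(\pi)\|\le t$.*

*(b) There are random vectors $X\sim\pi$ and $X_0$ such that $\|X-X_0\|\le t$ almost surely and the law of $X_0$ is at most $2\gamma$.*

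*Proof.* (a) By Jensen's inequality and concentration, $e^{\beta(\pi\varphi-\gamma\varphi)}\le Me^{\beta^2\ell^2/(2d)}$. Take $\beta=\pm dt/\ell$.

(b) We first show that $\pi(A)\le2\gamma(A^t)$ for open $A$. Write $\gamma(A)=\Phi(\alpha)$ and $\beta:=t\sqrt d$. If $\alpha+\beta\ge0$, then $\gamma(A^t)\ge1/2$. Otherwise, comparing normal densities on the negative half-line gives
$$\gamma(A^t)\ge\Phi(\alpha+\beta)\ge e^{\beta^2/2}\Phi(\alpha)\ge M\gamma(A)\ge\pi(A).$$
Now add an isolated point $*$ to $\mathbb R^d$. Relate $*$ to every point, and relate $x\in\mathbb R^d$ to the points within distance $t$. Strassen's theorem couples $(\pi+\delta_*)/2$ with $\gamma$ on this relation. Condition on the first coordinate being different from $*$. □

The next lemma constructs the estimator. Its gain is the factor $s^4$ in (iv), where a Lipschitz bound alone would give $s^2$.

**Lemma 11.** *To each $\pi\in\Pi$ one can measurably assign a linear map $T_\pi$ from continuous functions of at most linear growth to vectors indexed by cells. Each coordinate of $T_\pi$ is integration against a signed measure, and the following hold for all $\nu\in\Pi$ and $a\in\mathbb R^d$.*

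*(i) $\langle\nu,T_\pi(a\cdot x)\rangle=a\cdot\bar x(\nu)$.*

*(ii) If $|b(x)|\le\beta(1+\|x\|)$ for all $x$, then $|\langle\nu,T_\pi b\rangle|\le C\beta$.*

*(iii) If $\varphi$ is $\ell$-Lipschitz, then $|\langle\nu,T_\pi\varphi\rangle|\le9s\ell$.*

*(iv) If $\varphi$ is $\ell$-Lipschitz, $\lambda>0$ and $\lambda s\ell\le1$, then*
$$\lambda\langle\nu-\pi,T_\pi(a\cdot x+\varphi)\rangle\le D(\nu,\pi)+C\lambda^2\left(\frac{\|a\|^2+\ell^2}{d}+\ell^2s^4\right).$$

*Proof.* Round the density of $\pi$ up to a positive integer on each cell, and normalize. The normalizing constant lies in $[1,2]$. The resulting measure $\tilde\pi$ therefore belongs to $\Pi$, charges every cell, and satisfies $\pi\le2\tilde\pi$. Only finitely many $\tilde\pi$ arise, which settles measurability. For each of them, fix a pair $(X,X_0)$ from lemma 10(b).

Let $k:=\lceil s^{-2}\rceil$ and $U_1:=X-X_0$. Take copies $U_2,\dots,U_k$ of $U_1$ and standard normal variables $g_1,\dots,g_k$, independent of each other and of $(X,X_0)$. Put $S:=\sum_jg_jU_j$. For a cell $A$, define
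$$(T_\pi Y)_A:=\mathbb E\left[Y(X_0)-\gamma Y+g_1Y(S)\,\middle|\,X\in A\right].\tag{9}$$
Then $\langle\nu,T_\pi Y\rangle$ is the expectation of the same integrand after reweighting by $(d\nu/d\tilde\pi)(X)$. Under the reweighted law, $X\sim\nu$, all $\|U_j\|\le t$, and the $g_j$ are still standard normal and independent of everything else.

For $Y=a\cdot x$, averaging over the $g_j$ turns the integrand into $a\cdot X_0+a\cdot U_1=a\cdot X$. This proves (i). Under the reweighted law, $\mathbb E\|X_0\|\le1+2t$ by lemma 10(a), and $\mathbb E\|S\|^2\le kt^2\le18$. This proves (ii).

Now let $\varphi$ be $\ell$-Lipschitz. For fixed $U_1,\dots,U_k$, the vector $S$ has a density on their span. Let $p(U_1,\dots,U_k)$ be the expected gradient at $S$ of the restriction of $\varphi$ to that span. Gaussian integration by parts gives
$$\mathbb E_g[g_j\varphi(S)]=p\cdot U_j\qquad(j=1,\dots,k).$$
These equations determine $p$ measurably within the span. Moreover, $p$ is a symmetric function of its arguments, and $\|p\|\le\ell$.

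Part (iii) follows because each of $|\varphi(X_0)-\varphi(X)|$, $|\nu\varphi-\gamma\varphi|$ and $|p\cdot U_1|$ is at most $t\ell$.

For (iv), we work under the original law. Put $\bar p:=\mathbb Ep$ and $p_1(U_1):=\mathbb E[p\mid U_1]-\bar p$. By symmetry, the variables $p_1(U_j)$ are the projections of $p-\bar p$ onto $k$ mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\mathbb E\|p_1(U_1)\|^2\le\ell^2/k$. Hence $W:=p_1(U_1)\cdot U_1$ satisfies
$$|W|\le6s\ell,\qquad\mathbb EW^2\le9s^4\ell^2.\tag{10}$$
Let $\varphi_0(x):=\varphi(x)-\gamma\varphi-\bar p\cdot x$. This function is $2\ell$-Lipschitz, and $\gamma\varphi_0=0$. From (9),
$$T_\pi\varphi=T_\pi(\bar p\cdot x)+q,\qquad q_A:=\mathbb E[\varphi_0(X_0)+W\mid X\in A].$$

The function $\Psi(y):=e^y-1-y$ is convex and nonnegative. We use, in turn, the entropy inequality, $\log y\le y-1$, the bound $\pi\le2\tilde\pi$, and Jensen's inequality:
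$$\begin{aligned}\lambda\langle\nu-\pi,q\rangle-{\rm KL}(\nu\|\pi)&\le\log\langle\pi,e^{\lambda q}\rangle-\lambda\langle\pi,q\rangle\le\langle\pi,\Psi(\lambda q)\rangle\\&\le2\langle\tilde\pi,\Psi(\lambda q)\rangle\le\mathbb E\Psi(2\lambda\varphi_0(X_0))+\mathbb E\Psi(2\lambda W).\end{aligned}$$
The law of $X_0$ is at most $2\gamma$, so the first term is at most $2(e^{8\lambda^2\ell^2/d}-1)$. This is at most $C\lambda^2\ell^2/d$, because $\lambda^2\ell^2/d\le1/(s^2d)\le1$. By (10), $|2\lambda W|\le12$, and the second term is at most $C\lambda^2\ell^2s^4$.

By (i), the remaining linear part contributes
$$\lambda(a+\bar p)\cdot(\bar x(\nu)-\bar x(\pi))\le d\|\bar x(\nu)-\bar x(\pi)\|^2+\frac{\lambda^2\|a+\bar p\|^2}{4d}.$$
Adding the two estimates proves (iv). □

**Lemma 12.** *Let $0<\tau\le B$, $0\le\ell\le B$ and $v\ge1$. Let $Y_1,\dots,Y_n$ be i.i.d. continuous random functions on the unit ball which, up to additive constants, have the form*
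$$Y_i(x)=a\cdot x+b_0(x)+b_1(x)+\zeta_i\cdot x+\varphi_i(x).$$
*Assume that $a,b_0,b_1$ are deterministic, with $\|a\|\le B$, $|b_0|\le\tau s$, and $b_1$ $\tau$-Lipschitz. Assume that the pairs $(\zeta_i,\varphi_i)$ are i.i.d. with mean zero, with $\|\zeta_i\|\le B$, $\varphi_i(0)=0$, and $\varphi_i$ $\ell$-Lipschitz. If*
$$n\ge\frac{B^2v+s^4d\,\ell^2}{\tau^2}+\frac{3s^2d\,\ell}{\tau},\tag{11}$$
*then from $s$, $\tau$ and the $Y_i$ one can compute $\hat y$ with $\|\hat y\|\le1$ such that, with probability at least $1-e^{-v}$,*
$$a\cdot\hat y\ge\|a\|/6-C_2\tau,$$
*where $C_2$ is a universal constant.*

*Proof.* Subtract from each function its value at $0$, and extend it by $Y(x):=\|x\|Y(x/\|x\|)$ for $\|x\|>1$. This operation is linear, preserves linear functions, and at most triples Lipschitz constants. Afterwards $|b_0(x)|\le2\tau s(1+\|x\|)$. By lemma 11(ii) and (iii),
$$|\langle\nu,T_\pi(b_0+b_1)\rangle|\le Cs\tau\qquad\text{for all }\nu,\pi\in\Pi.\tag{12}$$

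Put $\lambda:=sd/(n\tau)$, so that $\lambda s\cdot3\ell\le1$ by (11). Start at $\pi_1:=\gamma$ and iterate
$$q_i:=T_{\pi_i}Y_i,\qquad\pi_{i+1}:=\operatorname*{argmax}_{\pi\in\Pi}\ \{\lambda\langle\pi,q_i\rangle-D(\pi,\pi_i)\}.$$
Output $\hat y:=\frac1{3sn}\sum_{i=1}^n\bar x(\pi_i)$. By lemma 10(a), $\|\hat y\|\le1$.

Choose $e\in\mathcal E$ with $a\cdot e\ge\|a\|/2$, and let $\nu$ be $\gamma$ conditioned on $\{e\cdot x\ge s\}$. Then $\nu\in\Pi$, and $\bar x(\nu)=\beta e$ for some $\beta\ge s$. Thus
$$a\cdot\bar x(\nu)\ge s\|a\|/2,\qquad D(\nu,\gamma)\le\log M+dt^2\le Cs^2d.$$

Every iterate charges all cells, since entropy has infinite slope at zero. The first-order condition for $\pi_{i+1}$ gives the three-point inequality
$$\lambda\langle\nu-\pi_{i+1},q_i\rangle\le D(\nu,\pi_i)-D(\nu,\pi_{i+1})-D(\pi_{i+1},\pi_i).$$
By (12) and lemma 11(iv), applied to $(a+\zeta_i)\cdot x+\varphi_i$,
$$\lambda\langle\pi_{i+1}-\pi_i,q_i\rangle\le D(\pi_{i+1},\pi_i)+C\lambda s\tau+C\lambda^2(B^2/d+\ell^2s^4).$$
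Add these inequalities, sum over $i$, and use (11). For every realization of the samples,
$$\frac1n\sum_{i=1}^n\langle\nu-\pi_i,q_i\rangle\le\frac{Cs^2d}{\lambda n}+Cs\tau+\frac{Cs(B^2+s^4d\,\ell^2)}{n\tau}\le Cs\tau.\tag{13}$$

The measure $\nu$ is deterministic, and $\pi_i$ depends only on earlier samples. By Fubini's theorem, the variables $\langle\nu-\pi_i,T_{\pi_i}(\zeta_i\cdot x+\varphi_i)\rangle$ are therefore martingale differences. By lemma 11(iii) they are bounded by $CsB$. Azuma's inequality shows that, with probability at least $1-e^{-v}$, their average is at least $-CsB\sqrt{v/n}\ge-Cs\tau$.

On that event, (12), (13) and lemma 11(i) give $a\cdot\bar x(\nu)-3s\,a\cdot\hat y\le Cs\tau$. Divide by $3s$. □

We can now prove the two theorems.

*Proof of theorem 3.* For $r>0$, let $K_r:=\{x\in K:\|x-x^*\|\le r\}$, $\ell_r:=\min\{G,Lr\}$, and
$$Z(r):=\sup_{x\in K_r}|(f_n-f)(x)-(f_n-f)(x^*)|.$$
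Split $\xi(x,\omega)-\xi(x^*,\omega)$ into $\xi'(x^*,\omega)\cdot(x-x^*)$ and a remainder. Both parts have mean zero. The linear part contributes at most $r\sqrt{\operatorname{tr}V/n}$ to $\mathbb EZ(r)$.

On $K_r$ the remainder has Lipschitz constant at most $\min\{2G,L(\omega)r\}$, whose root mean square is at most $2\ell_r$. For $0<\beta\le1$, the set $K_r$ has a $\beta r$-net of size at most $(3/\beta)^d$. Symmetrization and Dudley's entropy bound show that the remainder contributes at most $Cr\ell_r\sqrt{d/n}$.

The increments $\xi(x,\omega)-\xi(x^*,\omega)$ are bounded by $Gr$ and have variance at most $\sigma_r^2:=2r^2\|V\|+8r^2\ell_r^2$. Talagrand's inequality, in the form given by Massart (2000, theorem 3), yields
$$Z(r)\le2\mathbb EZ(r)+C\sigma_r\sqrt{v/n}+CGrv/n$$
with probability at least $1-e^{-v}$. On that event,
$$Z(r)\le Cr\left[\sqrt{\frac{\operatorname{tr}V+\|V\|v}{n}}+\ell_r\sqrt{\frac{d+v}{n}}+\frac{Gv}{n}\right].\tag{14}$$

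Apply (14) with $r_j:=2^j\sqrt{\epsilon/c}$ and $v_j:=u+2\log(j+1)$ for $j\ge1$. The failure probabilities sum to less than $\delta$. We have $\ell_{r_j}/(cr_j)=\min\{2^{-j}\Gamma,\Lambda\}$, and
$$\sup_{j\ge1}\,\min\{2^{-j}\Gamma,\Lambda\}^2\log(j+1)\le C\Lambda^2\left(1+\log\log(3\Gamma/\Lambda)\right).$$
Thus (6) ensures $Z(r_j)<cr_j^2/4$ for all $j$.

If $x$ is not $\epsilon$-optimal, then $cr_j^2/4\le f(x)-z^*<cr_j^2$ for some $j\ge1$. Quadratic growth puts $x$ in $K_{r_j}$. Hence $f_n(x)>f_n(x^*)$, and $x$ does not solve (2).

The last claim of the theorem follows from $\operatorname{tr}V\le G^2$, $\Gamma\ge1$ and $\Lambda\le\Gamma$. □

*Proof of theorem 4.* Put $\alpha:=1/(18(C_2+1))$. If $\eta>\alpha^2/(8\kappa)$, theorem 3 already gives (7). Otherwise take
$$s:=\max\{d^{-1/2},\,8\kappa\eta/\alpha^2\}\le1.$$
We use the standard inequalities $4ch\le\|h'\|^2\le4\kappa ch$.

*One step.* Suppose that the current point satisfies $h(x)\le cr^2$, where $r\le\min\{G/c,R/2\}$. Set
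$$\rho:=\frac{\alpha r}{2\kappa},\qquad\tau:=2\kappa c\rho=\alpha cr,\qquad B:=2\sqrt\kappa\,G,\qquad\ell:=\min\{G,L\rho\}.$$
Since $\|x-x^*\|\le r$, the ball of radius $\rho$ about $x$ lies in $K$. With fresh samples, form $Y_i(y):=-F(x+\rho y,\omega^i)/\rho$ for $\|y\|\le1$. These functions satisfy the hypotheses of lemma 12:

* The vector $a:=-h'(x)$ has norm at most $2\sqrt\kappa\,cr\le B$.
* The function $b_1(y):=-[h(x+\rho y)-h(x)-\rho h'(x)\cdot y]/\rho$ is $\tau$-Lipschitz.
* We have $h(x+\rho y)\le c(r+\sqrt\kappa\rho)^2\le4cr^2$. So $b_0(y):=-(f-z^*-h)(x+\rho y)/\rho$ satisfies $|b_0|\le4\eta cr^2/\rho\le\tau s$.
* The noise is $-[\xi(x+\rho y,\omega^i)-\xi(x,\omega^i)]/\rho$. Take $\zeta_i:=-\xi'(x,\omega^i)$ if $L\rho\le G$, and $\zeta_i:=0$ otherwise. The rest of the noise, $\varphi_i$, is $\ell$-Lipschitz and has mean zero.

Move to $x+\rho\hat y$. When the conclusion of lemma 12 holds,
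$$h(x+\rho\hat y)\le h(x)-\rho\,a\cdot\hat y+\kappa c\rho^2\le h(x)-\rho\left(\frac{\|a\|}6-\frac{cr}{18}\right).$$
If $h(x)\ge cr^2/8$, then $\|a\|/6\ge cr/9$, and $h$ decreases by at least $\alpha cr^2/(36\kappa)$. If $h(x)<cr^2/8$, the new value is at most $cr^2/4$.

Consequently, a *stage* of $k_0:=\lceil36\kappa/\alpha\rceil$ successful steps keeps $h\le cr^2$ throughout and ends with $h\le cr^2/4$. We then halve $r$. If a ball ever fails to lie in $K$, which can happen only after an earlier failure, the rule returns a fixed point of $K$.

*Start and finish.* Begin with $r=\min\{G/c,R/2\}$. If $R\ge2G/c$, take a minimizer $x$ of $F(\cdot,\omega^1)$. It satisfies
$$f(x)-z^*\le G\|x-x^*\|\le G\sqrt{(f(x)-z^*)/c},$$
so $h(x)\le G^2/c$. Otherwise, apply theorem 3 with accuracy $cR^2/4$ and failure probability $\delta/2$. Either way the start uses at most $N_0$ samples.

Stop as soon as $cr^2\le\epsilon/4$. Then $f(x)-z^*\le2h(x)<\epsilon$.

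*Counting samples.* Number the stages $j=1,2,\dots$ backwards from the last. The radius of stage $j$ satisfies $G/(cr)\le2^{2-j}\Gamma$. In that stage use $v:=\log(2^{j+1}k_0/\delta)$. Conditioning on the past and summing over all steps bounds the probability of a failed step by $\delta/2$.

We have $s^4d\le C_\kappa\eta^4d+1$ and $s^2d\le C_\kappa\eta^2d+1$. So by (11), stage $j$ uses at most
$$C_\kappa\left[4^{-j}\Gamma^2(u+j)+\eta^4d\Lambda_j^2+\eta^2d\Lambda_j\right]$$
samples, where $\Lambda_j:=\min\{2^{-j}\Gamma,\Lambda\}$. Finally, $\sum_j\Lambda_j^i\le C\Lambda^i(1+\log(\Gamma/\Lambda))$ for $i=1,2$. Summing over the stages gives (7). □
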